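\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\dt}{\mathrm{det}}

\title{Sharp Minimax Average Regret in Multivariate Lipschitz Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an $L$-Lipschitz function on $[0,1]^n$ from $T$ exact evaluations. The minimax average regret is known to have the order $L\sqrt{n}T^{-1/n}$, which determines the necessary number of evaluations only up to a factor exponential in $n$. We reduce this factor to an absolute constant for all accuracies $\epsilon\leq L/\sqrt n$. We show that the minimax expected average regret is $L(n\omega_nT)^{-1/n}(1+O(1/n+T^{-1/n}))$, where $\omega_n$ is the volume of the unit ball. It is attained by a randomized algorithm that does not know $T$ and stores $O(n)$ numbers. Thus, an average regret of $\epsilon$ takes $\Theta((L/\epsilon)^n/(n\omega_n))$ evaluations. We also determine the deterministic complexity up to a factor $\ln n$, and find that it is larger by a factor of order between $n^2$ and $n^2\ln n$.
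\end{abstract}

\section{Introduction}

Global optimization asks for the minimum of a function that can only be accessed by evaluating it. Without convexity, some other regularity has to connect the observed values to the unobserved ones, and the most common choice is Lipschitz continuity. Piyavskii \cite{piyavskii} and Shubert \cite{shubert} used it to build a lower envelope whose minimizer is queried next. Evtushenko \cite{evtushenko} used it to discard a neighborhood of every query whose value exceeds the best one found. Later methods work with hierarchical partitions \cite{munos}, random proposals \cite{malherbe} or nested problems of lower dimension \cite{strongin}.

Most analyses concern the simple regret, i.e., the error of the best query. Sukharev \cite{sukharev} showed that its deterministic minimax value is attained by a non-adaptive optimal covering. Bounds for randomized methods are given in \cite{malherbe}. The instance-dependent cost of certifying a given accuracy is characterized in \cite{bachoc,zhao}, up to factors that grow exponentially with the dimension.

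The average regret is more demanding, since every query is charged. Gokcesu and Gokcesu \cite{gokcesu} gave a splitting algorithm with the average regret $O(L\sqrt nT^{-1/n})$ for $n\geq2$, and a deterministic lower bound of the same order. The best explicit constants we know of are those of Ozaki and Liu \cite{ozaki}. They prove that the Piyavskii--Shubert algorithm has the average regret
\begin{align}
r_T\leq 3L\sqrt n\,T^{-1/n}\quad\text{for all } n\geq2,\ T\geq1.\label{eq:known}
\end{align}
They also prove a lower bound for randomized algorithms with the constant $1/(4\sqrt{2\pi e})$ in place of $3$. The two constants differ by a factor of almost $50$. Because the regret decays as $T^{-1/n}$, this factor is raised to the $n^{th}$ power when we ask how many evaluations a given regret requires.

To close the gap, we determine the minimax average regret up to a relative error $O(1/n+T^{-1/n})$. Theorems \ref{thm:upper} and \ref{thm:lower} show that, for randomized algorithms, it equals
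\begin{align*}
L\sqrt{\frac{n}{2\pi e}}\,T^{-1/n}\left(1-\frac{\ln n}{2n}+O\Big(\frac1n+T^{-1/n}\Big)\right).
\end{align*}
The leading constant $1/\sqrt{2\pi e}\approx0.242$ fixes the exponential growth of the number of evaluations. The next term fixes this number up to an absolute constant (Corollary \ref{cor:count}). Theorem \ref{thm:det} shows that randomization is necessary for this performance. For deterministic algorithms, the term $-\frac{\ln n}{2n}$ becomes $\frac{3\ln n}{2n}+O(\frac{\ln\ln n}{n})$ as $n$ grows.

\section{Preliminaries}
\subsection{Problem Definition}

Let $\Omega=[0,1]^n$ with $n\geq2$, and let $\norm{\cdot}$ be the Euclidean norm.

\begin{definition}\label{def:lip}
For a known $L>0$, the class $\mathcal F_L$ consists of all $f:\Omega\to\R$ with $|f(x)-f(y)|\leq L\norm{x-y}$ for all $x,y\in\Omega$.
\end{definition}

An algorithm chooses each query $x_t\in\Omega$ as a measurable function of the earlier evaluations and a random seed. The objective is fixed before the seed is drawn. If $x_*$ is a minimizer of $f$ and $f_*=f(x_*)$, the average regret is
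\begin{align}
r_T=\frac1T\sum_{t=1}^Tf(x_t)-f_*.
\end{align}
We write $r_T^{\ran}$ for the infimum of $\sup_{f\in\mathcal F_L}\E r_T$ over all algorithms, and $r_T^{\dt}$ for the infimum over the deterministic ones. Since the evaluations can be divided by $L$, we take $L=1$ in the algorithm, the lemmas and the proofs.

We call $m_t=\min_{i\leq t}f(x_i)$ the \emph{record}, $G_t=m_t-f_*$ the \emph{gap}, and $\xi_t=f(x_t)-m_t$ the \emph{excess} of the query $x_t$. The gap never increases, both $G_t$ and $\xi_t$ lie in $[0,\sqrt n]$, and
\begin{align}
Tr_T=\sum_{t=1}^TG_t+\sum_{t=1}^T\xi_t.\label{eq:split}
\end{align}

The letters $c,C$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute. We write $B(x,g)$ for the closed ball with center $x$ and radius $g$, and $\omega_n$ for the volume of the unit ball in $\R^n$. For every $n\geq1$, Stirling's formula gives
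\begin{align}
e^{-\frac1{6n}}\leq\omega_n\sqrt{\pi n}\left(\frac{n}{2\pi e}\right)^{n/2}\leq1.\label{eq:stirling}
\end{align}
The sequence $\omega_n^{-1/n}$ is increasing, by the log-convexity of the gamma function. From \eqref{eq:stirling} and the cube inscribed in the ball,
\begin{align}
\sqrt{n/(2\pi e)}\leq\omega_n^{-1/n}\leq\sqrt n/2.\label{eq:omega}
\end{align}
Since $n^{-1/n}\geq e^{-1/e}$, it follows that
\begin{align}
\kappa_n:=(n\omega_n)^{-1/n}\in[\sqrt n/6,\sqrt n/2].\label{eq:kappa}
\end{align}

\subsection{Regret Order vs Number of Evaluations}

Let $T^{\ran}(\epsilon)$ be the least $T$ with $r_T^{\ran}\leq\epsilon$, and define $T^{\dt}(\epsilon)$ in the same way. A natural unit for these numbers is
\begin{align}
V_\epsilon=\frac{1}{\omega_n}\left(\frac L\epsilon\right)^n,
\end{align}
the volume of $\Omega$ divided by that of a ball of radius $\epsilon/L$. To know $T^{\ran}(\epsilon)$ up to a constant, we have to know the regret up to a factor $1+O(1/n)$. Each sum in \eqref{eq:split} poses a difficulty at this precision.
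\begin{itemize}
\item The excess has to be $O(\epsilon/n)$ on average. The usual analysis of optimistic search only bounds it by the diameter of the current cell, which is of order $\epsilon$.
\item The expected gap has to reach $\epsilon$ after $O(V_\epsilon/n)$ queries. So few balls of radius $\epsilon/L$ cover only an $O(1/n)$ fraction of the domain.
\end{itemize}

We resolve the first by searching along three-dimensional slices. On a slice that stays away from $x_*$, the cone $\norm{x-x_*}$ is smooth, so even a very small excess allows us to skip many points. We resolve the second by searching locally whenever a random slice improves the record. A lucky slice then reduces the gap by a constant factor, so an event of probability of order $1/n$ is enough to lower the expected gap by the required relative amount $1/n$.

\section{The Algorithm}\label{sec:alg}

Let $n\geq4$ and $d=n-3$. We write the points of $\Omega$ as $x=(u,w)$ with $u\in[0,1]^d$ and $w\in[0,1]^3$, and we put $x_*=(u_*,w_*)$. Let $\Pi$ be the projection of $\R^d$ onto $[0,1]^d$. It clips each coordinate and does not increase distances. The basic operation is a \emph{scan} of $u$, which searches the slice $\{u\}\times[0,1]^3$ as specified in Definition \ref{def:scan}. The algorithm proceeds as follows.

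\begin{enumerate}
\item We query the center of $\Omega$. The later times are divided into epochs of lengths $\tau=1,2,4,\ldots$, where the epoch of length $\tau$ consists of the times $\tau+1,\ldots,2\tau$. The record is kept across the epochs. Each epoch runs the steps below.
\item We set $h=(2^{11}/\tau)^{1/n}$. If $h>1/150$, the epoch is \emph{short}, and we fill it with arbitrary queries. Otherwise, it is \emph{long}. We then let $\sigma=2^{-k}$ be the power of two in $[h/8,h/4)$ and set
\begin{align*}
s=\frac{\sqrt d\,h}{8},\qquad\eta=\frac{3\sigma^2}{2s},\qquad N=\lceil h^{-d}\rceil.
\end{align*}
\item\label{step:coarse} We divide $[0,1]^d$ into $\lceil1/(2h)\rceil^d$ equal cubes and scan their centers.
\item\label{step:random} We play $N$ rounds, each with two parts.
\begin{enumerate}
\item We draw a new $U$ uniformly from $[-3h,1+3h]^d$ and scan $u=\Pi(U)$.
\item If that scan lowered the record by at least $\eta$, we make a \emph{local search}: we scan $\Pi(u+hz/4)$ for every $z\in\mathbb Z^d$ with $\norm z\leq5\sqrt d$.
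\end{enumerate}
\item We query the best point found until the epoch ends.
\end{enumerate}

Lemma \ref{lem:budget} will show that the scans fit into the epoch. By the choice of $\sigma$, we have
\begin{align}
\frac{3h}{16\sqrt d}\leq\eta\leq\frac{3h}{4\sqrt d}.\label{eq:eta}
\end{align}

\begin{remark}
The grids in Steps \ref{step:coarse} and \ref{step:random} can be enumerated lexicographically, and a scan needs one counter. Hence, the algorithm stores $O(n)$ numbers and uses $O(n+\log T)$ arithmetic operations per query. In comparison, the method of \cite{gokcesu} keeps a list of $\Theta(T)$ candidates.
\end{remark}

\begin{remark}
Several ingredients have precedents. Splitting the coordinates into an outer and an inner block is the nested scheme (see \cite{strongin}). Discarding a region according to the excess over the record goes back to \cite{evtushenko}. Small memory for Lipschitz bandits is obtained in \cite{zhu}, and local search from good random points is a standard heuristic. As in \cite{munos}, our analysis of the algorithm uses the regularity only at the minimizer, in the form $f(x)-f_*\leq\norm{x-x_*}$. The main new steps are the estimates in Lemmas \ref{lem:scan} and \ref{lem:gap}.
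\end{remark}

To define a scan, we consider the tree of dyadic subcubes of $[0,1]^3$ whose leaves have the side length $\sigma$. There are $M=\sigma^{-3}$ leaves, which we list in depth-first order. A cube of \emph{height} $i\in\{0,\ldots,k\}$ has the side length $2^i\sigma$ and consists of $8^i$ consecutive leaves.

\begin{definition}\label{def:scan}
A scan of $u$ starts at the first leaf. At a leaf with center $w$, it queries $(u,w)$, updates the record and computes the excess $\xi$. Let $i$ be the largest element of $\{1,\ldots,k\}$ with $\xi>4^i\eta$, and let $i=0$ if there is none. The scan \emph{closes} the cube of height $i$ that contains the current leaf, and moves to the first leaf after that cube. It ends when no leaf remains.
\end{definition}

\begin{lemma}\label{lem:scan}
A scan of $u$ makes at most $M$ queries, and their excesses sum to at most $8M\eta+\sqrt n$. After the scan, the gap is at most
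\begin{align*}
\max\{s,\norm{u-u_*}\}+\eta.
\end{align*}
\begin{proof}
No leaf is queried twice, and no cube is closed twice. A query that closes a cube of height $i<k$ has an excess of at most $4^{i+1}\eta$, and there are $M8^{-i}$ such cubes. At most one query closes the root. Thus, the total excess is at most
\begin{align}
\sum_{i=0}^{k-1}M8^{-i}4^{i+1}\eta+\sqrt n\leq8M\eta+\sqrt n.\label{eq:excess}
\end{align}

Every leaf belongs to a closed cube. Take a closed cube that contains $w_*$. Let $i$ be its height, and let $(u,w)$ be the query that closed it. Then $\norm{w-w_*}^2\leq3\cdot4^i\sigma^2$. With $a=\max\{s,\norm{u-u_*}\}$, we get
\begin{align*}
f(u,w)-f_*&\leq\sqrt{a^2+3\cdot4^i\sigma^2}\\
&\leq a+\frac{3\cdot4^i\sigma^2}{2a}\leq a+4^i\eta.
\end{align*}
If $i=0$, the gap after this query is at most $a+\eta$. If $i\geq1$, the record is more than $4^i\eta$ below $f(u,w)$, so the gap is less than $a$.
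\end{proof}
\end{lemma}

The threshold in Definition \ref{def:scan} is quadratic in the side length. We use three inner coordinates because this is the smallest number for which the series in \eqref{eq:excess} converges.

\section{Average Regret Analysis}

In Lemmas \ref{lem:budget}--\ref{lem:gap}, we fix a long epoch.

\begin{lemma}\label{lem:budget}
Steps \ref{step:coarse} and \ref{step:random} make at most $4h^{-d}$ scans. This many scans take at most $\tau$ queries.
\begin{proof}
Step \ref{step:coarse} makes at most $h^{-d}$ scans. One of its centers is within $\sqrt d\,h=8s$ of $u_*$, so by Lemma \ref{lem:scan} it leaves a gap of at most $8s+\eta$. Each local search is preceded by its own drop of at least $\eta$ in the gap. By \eqref{eq:eta}, the number of local searches is therefore at most
\begin{align*}
1+8s/\eta\leq1+16d/3\leq(19/3)^d.
\end{align*}
The unit cubes centered at the integer points with $\norm z\leq5\sqrt d$ lie in $B(0,5.5\sqrt d)$. By \eqref{eq:omega}, there are at most $(5.5\sqrt{2\pi e})^d\leq23^d$ such points. Hence, the local searches make at most $150^d\leq h^{-d}$ scans in total. Adding the $N\leq2h^{-d}$ random scans gives the first claim. The second follows from $4h^{-d}M\leq2^{11}h^{-n}=\tau$.
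\end{proof}
\end{lemma}

The next lemma shows that the margin $3h$ compensates for the boundary of the cube, even for balls whose radius is much larger than the margin.

\begin{lemma}\label{lem:hit}
Let $U$ be uniform on $[-3h,1+3h]^d$. For all $y\in[0,1]^d$ and $0<g\leq\sqrt d\,h$,
\begin{align*}
\Prob\big(\norm{\Pi(U)-y}\leq g\big)\geq q(g):=\frac{\omega_dg^d}{(1+6h)^d}.
\end{align*}
\begin{proof}
Let $Z$ be uniform on $B(0,g)$. Each coordinate $Z_i$ has an even log-concave density, and
\begin{align*}
\E|Z_i|\leq(\E Z_i^2)^{1/2}\leq g/\sqrt d\leq h.
\end{align*}
The tail $S(t)=\Prob(|Z_i|>t)$ is log-concave on $[0,\infty)$ with $S(0)=1$. Hence, $S(a+t)\leq S(a)S(t)$ for $a,t\geq0$. Integrating over $t$ and using the symmetry, we obtain
\begin{align}
\E(Z_i-a)_+\leq h\,\Prob(Z_i>a),\qquad a\geq0.\label{eq:overshoot}
\end{align}

Define an increasing bijection $\phi:\R\to(-3h,1+3h)$ by
\begin{align*}
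\phi(t)=\begin{cases}
-3h(1-e^{t/h}),&t<0,\\
t,&0\leq t\leq1,\\
1+3h(1-e^{-(t-1)/h}),&t>1.
\end{cases}
\end{align*}
We have $\ln\phi'(t)=0$ on $(0,1)$, and outside $[0,1]$ we have
\begin{align*}
\ln\phi'(t)=\ln3-\operatorname{dist}(t,[0,1])/h.
\end{align*}
We apply \eqref{eq:overshoot} to $Z_i$ with $a=1-y_i$, and to $-Z_i$ with $a=y_i$. Since $\ln3>1$, this gives $\E\ln\phi'(y_i+Z_i)\geq0$.

Let $\Phi$ apply $\phi$ to every coordinate. By a change of variables and Jensen's inequality,
\begin{align*}
\operatorname{vol}\Phi(B(y,g))=\omega_dg^d\,\E\prod_{i=1}^d\phi'(y_i+Z_i)\geq\omega_dg^d.
\end{align*}
The set $\Phi(B(y,g))$ lies in $[-3h,1+3h]^d$. Since $\Pi\circ\Phi=\Pi$, each of its points is projected to within $g$ of $y$, which proves the claim.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:gap}
The gap at the end of the epoch satisfies
\begin{align*}
\E G_{2\tau}\leq\rho+2\eta,\quad\text{where }\rho=4^{1/d}\kappa_d\,h(1+6h).
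\end{align*}
\begin{proof}
Let $H_j+2\eta$ be the gap after $j$ complete rounds of Step \ref{step:random}. The sequence $H_j$ is non-increasing, and $H_0\leq\sqrt d\,h$ by the proof of Lemma \ref{lem:budget}.

Suppose that $H_{j-1}>s$ and that the point $u$ of round $j$ satisfies $\norm{u-u_*}\leq H_{j-1}$. By Lemma \ref{lem:scan}, its scan lowers the gap from $H_{j-1}+2\eta$ to at most $H_{j-1}+\eta$. A local search is therefore made. Let $z$ be an integer point nearest to $4(u_*-u)/h$. Then $\norm z\leq4.5\sqrt d$ and
\begin{align*}
\norm{\Pi(u+hz/4)-u_*}\leq\frac h4\cdot\frac{\sqrt d}2=s.
\end{align*}
The local search scans this point and leaves a gap of at most $s+\eta$, so $H_j\leq s$. Together with Lemma \ref{lem:hit}, this shows that
\begin{align}
\Prob(H_j>s\mid\text{history before round }j)\leq e^{-q(H_{j-1})}\label{eq:hazard}
\end{align}
whenever $H_{j-1}>s$.

Define
\begin{align*}
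Y_j=\begin{cases}\exp\big(\sum_{i=0}^{j-1}q(H_i)\big),&H_j>s,\\0,&H_j\leq s.\end{cases}
\end{align*}
By \eqref{eq:hazard}, $Y_j$ is a supermartingale with $Y_0\leq1$. Thus, $\E Y_N\leq1$.

Next, we claim that
\begin{align}
g-s\leq(\rho-s)e^{Nq(g)}\quad\text{for all }g>0.\label{eq:tangent}
\end{align}
By \eqref{eq:kappa}, $\rho\geq\sqrt d\,h/6$, and so $\rho-s\geq\rho/4$. The claim is clear for $g\leq\rho$. For $g>\rho$, the definition of $\rho$ and Bernoulli's inequality give
\begin{align*}
Nq(g)\geq\frac4d\left(\frac g\rho\right)^d\geq\frac{4(g-\rho)}{\rho}\geq\frac{g-\rho}{\rho-s},
\end{align*}
and \eqref{eq:tangent} follows from $e^x\geq1+x$.

If $H_N>s$, then $Y_N\geq e^{Nq(H_N)}$ by monotonicity, and \eqref{eq:tangent} gives
\begin{align*}
H_N-s\leq(\rho-s)Y_N.
\end{align*}
This inequality also holds if $H_N\leq s$. Taking expectations yields $\E H_N\leq\rho$, as required.
\end{proof}
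\end{lemma}

We now pass from the epochs to an arbitrary horizon. We state this step so that it also applies to a deterministic variant.

\begin{lemma}\label{lem:sum}
Let $0<K\leq2\sqrt n$. Suppose that every long epoch consists of at most $4h^{-d}$ scans followed by queries of the best point, and ends with
\begin{align}
\E G_{2\tau}\leq Kh(1+6h)+2h/\sqrt d.\label{eq:hyp}
\end{align}
Then, for every $T\geq1$,
\begin{align*}
\E r_T\leq\frac{2^{13/n}n}{n-1}\Big(K+\frac{14}{\sqrt d}\Big)T^{-1/n}+C\sqrt n\,T^{-2/n}.
\end{align*}
\begin{proof}
By Lemma \ref{lem:scan} and $4h^{-d}M\leq\tau$, the total excess of a long epoch is at most
\begin{align*}
4h^{-d}(8M\eta+\sqrt n)\leq\tau(8\eta+\sqrt n\,h^3).
\end{align*}
Using \eqref{eq:eta} and \eqref{eq:hyp}, we get
\begin{align}
\E G_{2\tau}&\leq(K+2/\sqrt d)h+C\sqrt n\,h^2,\label{eq:epochgap}\\
\sum_{t=\tau+1}^{2\tau}\xi_t&\leq\tau\big(6h/\sqrt d+C\sqrt n\,h^2\big).\label{eq:epochexcess}
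\end{align}
Both bounds also hold for a short epoch, where every gap and every excess is at most $\sqrt n\leq150^2\sqrt n\,h^2$.

For $t\geq2$, the last epoch completed by the time $t$ has $\tau>t/4$, and hence $h\leq(2^{13}/t)^{1/n}$. We use \eqref{eq:epochgap}, the bound $G_1\leq\sqrt n$, and $\sum_{t\leq T}t^{-a}\leq T^{1-a}/(1-a)$ for $a=1/n$ and $a=2/n\leq1/2$. This gives
\begin{align*}
\frac1T\sum_{t=1}^T\E G_t\leq{}&\frac{2^{13/n}n}{n-1}\Big(K+\frac2{\sqrt d}\Big)T^{-1/n}\\
&+C\sqrt n\,T^{-2/n}.
\end{align*}

Only the epochs with $\tau<T$ contribute to the excess, and $\xi_1=0$. Their lengths are distinct powers of two, so $\sum\tau^{1-2/n}\leq4T^{1-2/n}$ and
\begin{align*}
\sum\tau^{1-1/n}\leq\frac{T^{1-1/n}}{1-2^{1/n-1}}\leq2\cdot2^{2/n}\,T^{1-1/n}.
\end{align*}
The last step is the inequality $x^2(2-x)\geq1$ for $x=2^{1/n}\in[1,3/2]$. Therefore, \eqref{eq:epochexcess} gives
\begin{align*}
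\frac1T\sum_{t=1}^T\xi_t\leq\frac{12\cdot2^{13/n}}{\sqrt d}T^{-1/n}+C\sqrt n\,T^{-2/n}.
\end{align*}
The result follows from \eqref{eq:split}.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
For all $n\geq4$, $T\geq1$ and $f\in\mathcal F_L$, the algorithm of Section \ref{sec:alg} satisfies
\begin{align*}
\E r_T\leq\frac{L}{(n\omega_nT)^{1/n}}\left(1+\frac Cn+\frac{C}{T^{1/n}}\right).
\end{align*}
The same bound holds for $r_T^{\ran}$ for all $n\geq2$.
\begin{proof}
By Lemmas \ref{lem:budget} and \ref{lem:gap}, together with \eqref{eq:kappa} and \eqref{eq:eta}, Lemma \ref{lem:sum} applies with $K=4^{1/d}\kappa_d$. Since $d<n\leq4d$,
\begin{align*}
K=(4/d)^{1/d}\omega_d^{-1/d}\leq(16/n)^{1/d}\omega_n^{-1/n}\leq16^{1/d}\kappa_n.
\end{align*}
Each of $16^{1/d}$, $2^{13/n}$ and $n/(n-1)$ is at most $1+C/n$. By \eqref{eq:kappa}, we also have $1/\sqrt d\leq12\kappa_n/n$ and $\sqrt n\leq6\kappa_n$. Substituting these into Lemma \ref{lem:sum} proves the bound. For $n\in\{2,3\}$, the bound on $r_T^{\ran}$ follows from \eqref{eq:known} by enlarging $C$.
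\end{proof}
\end{theorem}

\begin{remark}
For a fixed $n\geq4$, Lemma \ref{lem:sum} gives the explicit bound
\begin{align*}
\limsup_{T\to\infty}\frac{\E r_T}{L\sqrt n\,T^{-1/n}}\leq\frac{2^{13/n}n}{n-1}\left(\frac{4^{1/d}\kappa_d}{\sqrt n}+\frac{14}{\sqrt{nd}}\right).
\end{align*}
The right side tends to $1/\sqrt{2\pi e}$. By $\kappa_d\leq\sqrt n/2$, it is below the constant $3$ of \eqref{eq:known} for every $n\geq16$. We have not optimized the absolute constants. We claim no numerical improvement on \eqref{eq:known} when $n$ or $T^{1/n}$ is small.
\end{remark}

The lower bound hides a cone in a constant function, as in \cite{gokcesu,malherbe,ozaki}. Its leading term is what the volume argument of \cite{ozaki} gives once the radius of the cone is optimized. We also move prior mass to the boundary, which shows that the term $T^{-1/n}$ in the relative error of Theorem \ref{thm:upper} is necessary.

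\begin{theorem}\label{thm:lower}
For all $n\geq2$ and $T\geq1$,
\begin{align*}
r_T^{\ran}\geq\frac{L}{(8n\omega_nT)^{1/n}}\left(1+\frac{1}{30\,T^{1/n}}\right).
\end{align*}
\begin{proof}
Let $p=\lceil n/2\rceil$ and $l=n-p\geq n/3$. We set
\begin{align*}
\theta&=T^{-1/n}/6,&b&=1+2\theta/3,\\
g&=\kappa_n(2T)^{-1/n}b^{l/n},&\lambda&=n/(2g^2).
\end{align*}
By \eqref{eq:kappa}, $g\geq\theta\sqrt{n/2}$, so $\lambda\theta^2\leq1$.

Let $\nu$ be the Lebesgue measure on $[\theta,1-\theta]$ plus an atom of mass $4\theta/3$ at each of $0$ and $1$. Its total mass is $b$. For every real $v$,
\begin{align*}
\int_{-\theta}^\theta e^{-\lambda(v-t)^2}dt&=e^{-\lambda v^2}\int_{-\theta}^\theta e^{-\lambda t^2}\cosh(2\lambda vt)\,dt\\
&\geq e^{-\lambda v^2}\int_{-\theta}^\theta(1-\lambda t^2)\,dt\geq\frac{4\theta}3e^{-\lambda v^2}.
\end{align*}
We apply this at both atoms and obtain
\begin{align}
\int e^{-\lambda(v-t)^2}d\nu(t)\leq\sqrt{\pi/\lambda}.\label{eq:gauss}
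\end{align}

Let $y\in\Omega$ have independent coordinates, the first $l$ with the law $\nu/b$ and the other $p$ uniform. Fix $x\in\Omega$ and let $D=\sum_{i\leq l}(x_i-y_i)^2$. Given the first $l$ coordinates, the probability that $\norm{x-y}\leq g$ is at most
\begin{align*}
\omega_p(g^2-D)_+^{p/2}\leq\omega_p\left(\frac{pg^2}{n}\right)^{p/2}e^{l/2-\lambda D}.
\end{align*}
Here we used $a_+\leq e^{a-1}$ with $a=n(g^2-D)/(pg^2)$. Averaging with \eqref{eq:gauss} and then using \eqref{eq:stirling}, we get
\begin{align}
\Prob(\norm{x-y}\leq g)&\leq b^{-l}\omega_p\Big(\frac p{2\pi e}\Big)^{p/2}\Big(\frac{2\pi eg^2}n\Big)^{n/2}\nonumber\\
&\leq b^{-l}\sqrt{n/p}\;e^{\frac1{6n}}\,\omega_ng^n\nonumber\\
&\leq2b^{-l}\omega_ng^n=\frac1{nT}.\label{eq:smallball}
\end{align}

Consider the objective
\begin{align}
f_y(x)=\min\{0,\norm{x-y}-g\},\label{eq:cone}
\end{align}
which is $1$-Lipschitz and has the minimum $-g$. Fix an algorithm and its seed, and let $z_1,\ldots,z_T$ be its queries on the zero function. By \eqref{eq:smallball}, with probability at least $1-1/n$, none of them lies in $B(y,g)$. In that case, the algorithm makes the same queries on $f_y$, and each has the regret $g$. After averaging over the seed, we find a $y$ for which
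\begin{align*}
\E r_T\geq(1-1/n)g\geq4^{-1/n}g.
\end{align*}
Finally, $b^{l/n}\geq(1+T^{-1/n}/9)^{1/3}\geq1+T^{-1/n}/30$, which gives the stated bound.
\end{proof}
\end{theorem}

For deterministic algorithms, the answer involves the least density $\vartheta_n$ of a covering of $\R^n$ by equal balls. It is known that
\begin{align}
cn\leq\vartheta_n\leq Cn\ln n\quad\text{for all }n\geq2,\label{eq:density}
\end{align}
by Coxeter, Few and Rogers \cite{cfr} and by Rogers \cite{rogers}, respectively. The lower bound below is the covering argument of \cite{sukharev,gokcesu}. The upper bound combines our scans with Rogers' idea of covering at random and then filling the holes.

\begin{theorem}\label{thm:det}
For all $n\geq2$ and $T\geq1$,
\begin{align*}
r_T^{\dt}&\geq L\left(\frac{\vartheta_n}{\omega_nT}\right)^{1/n},\\
r_T^{\dt}&\leq L\left(\frac{n\ln n}{\omega_nT}\right)^{1/n}\left(1+\frac Cn+\frac C{T^{1/n}}\right).
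\end{align*}
The upper bound is attained without knowing $T$.
\begin{proof}
Let $z_1,\ldots,z_T$ be the queries of a deterministic algorithm on the zero function. Let $y\in\Omega$ maximize $\min_t\norm{y-z_t}$, and let $g$ be the maximum. The algorithm has $r_T=g$ on the objective \eqref{eq:cone}. The integer translates of the balls $B(z_t,g)$ cover $\R^n$, so $T\omega_ng^n\geq\vartheta_n$. This is the lower bound.

For $n\leq3$, the upper bound follows from \eqref{eq:known}. For $n\geq4$, we set
\begin{align*}
A=1+d\ln d,\qquad K=(A/\omega_d)^{1/d}.
\end{align*}
Fix a long epoch and let $g=Kh(1+6h)$. Since $1\leq A\leq1.8^d$ and $1+6h\leq1.04$, \eqref{eq:omega} gives $s\leq g\leq\sqrt d\,h$.

Divide $[0,1]^d$ into $\lceil d/(2h)\rceil^d\leq(d/h)^d$ equal cubes. Every point is within $h/\sqrt d$ of one of their centers. Draw $N$ independent copies of $\Pi(U)$. By Lemma \ref{lem:hit}, the expected number of centers farther than $g$ from all the copies is at most
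\begin{align*}
(d/h)^de^{-Nq(g)}\leq(d/h)^de^{-A}\leq h^{-d}.
\end{align*}
We fix an outcome with at most $h^{-d}$ such centers and add them to the $N$ points. The resulting set has at most $3h^{-d}$ points and does not depend on $f$. One of its points is within $g+h/\sqrt d$ of $u_*$.

We replace Steps \ref{step:coarse} and \ref{step:random} by the scans of this set. By Lemma \ref{lem:scan} and \eqref{eq:eta}, the resulting deterministic algorithm satisfies \eqref{eq:hyp}. Moreover,
\begin{align*}
K\leq\big(A\cdot A^{3/d}\big)^{1/n}\omega_n^{-1/n}\leq(6n\ln n/\omega_n)^{1/n}.
\end{align*}
Lemma \ref{lem:sum} now gives the upper bound. Its remaining terms are absorbed as in Theorem \ref{thm:upper}, because $\kappa_n\leq(n\ln n/\omega_n)^{1/n}$.
\end{proof}
\end{theorem}

\begin{corollary}\label{cor:count}
For all $n\geq2$ and $0<\epsilon\leq L/\sqrt n$,
\begin{align*}
\frac{V_\epsilon}{8n}&\leq T^{\ran}(\epsilon)\leq C\,\frac{V_\epsilon}{n},\\
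c\,nV_\epsilon&\leq T^{\dt}(\epsilon)\leq C\,(n\ln n)V_\epsilon.
\end{align*}
\begin{proof}
The lower bounds follow from Theorems \ref{thm:lower} and \ref{thm:det} and from \eqref{eq:density}. For the upper bounds, let $C_0$ be a constant for which Theorems \ref{thm:upper} and \ref{thm:det} hold. By \eqref{eq:kappa},
\begin{align*}
V_\epsilon/n=(\kappa_nL/\epsilon)^n\geq(n/6)^n\geq c.
\end{align*}
Hence, $T=\lceil e^{7C_0}V_\epsilon/n\rceil$ satisfies $T\leq CV_\epsilon/n$ and $T^{-1/n}\leq6/n$. Theorem \ref{thm:upper} then gives
\begin{align*}
r_T^{\ran}\leq\epsilon\,e^{-7C_0/n}(1+7C_0/n)\leq\epsilon.
\end{align*}
The deterministic case is the same with $T=\lceil e^{7C_0}(n\ln n)V_\epsilon\rceil$.
\end{proof}
\end{corollary}

\begin{remark}
In both lower bound proofs, all $T$ queries miss the cone, so the bounds also hold for the regret of the best query. Corollary \ref{cor:count} therefore holds for the simple regret as well. In its range of $\epsilon$, charging a randomized algorithm for every query raises the necessary number of evaluations by at most an absolute constant factor.
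\end{remark}

\begin{remark}
The deterministic algorithm uses non-explicit point sets, and we make no claim about its running time. We also leave a factor $\ln n$ open in $T^{\dt}(\epsilon)$. Since $T^{\dt}(\epsilon)\geq\vartheta_nV_\epsilon$, an upper bound of smaller order would improve the order of Rogers' bound in \eqref{eq:density}.
\end{remark}

\end{document}
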